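# Instantaneous control with an overshooting gradient step: a sharp square-root law for local stabilization of unstable formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Cucker–Smale-type systems with a binary interaction potential in which only $M$ of the $N$ particles in $\mathbb R^d$ are actuated. We ask whether the correction term of the instantaneous rolling horizon control (IRHC) feedback changes which formations can be stabilized. Stability is understood in the linearized sense, and the controller parameters are constant in time. Suppose that the followers are unstable when the leaders are held fixed, and let $a$ be their growth rate with inertia neglected. Then neither the uncorrected feedback nor the exact solution of the one-step optimization problem is stabilizing. A gradient step that overshoots the minimizer can be. For $M\ge2$, bounded data and time step $h\to0$, we prove that its decay rate $\alpha$ satisfies $a+\alpha\le(K_mb+o(1))\sqrt h$ in continuous time and $a+\alpha\le(K_mb+o(1))\sqrt{h/2}$ in discrete time. Here $b$ measures the leader–follower coupling, $m=(M-1)d$, $K_1=2/\sqrt3$, $K_2\approx1.435$ and $K_m=2\cos\frac{\pi}{m+2}$ for $m\ge3$. For $N\ge2M$, these constants are optimal in the class of smooth even potentials. The proof rests on a sharp eigenvalue inequality for stable block matrices with skew coupling.

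## 1 Introduction

In the model of Cucker and Smale [3], particles adapt their velocities to those of the other members of a group. With an additional interaction potential and a control input, a natural task is to hold the group in a prescribed formation. In [2], Happ, Jacob and Totzeck address this task by *instantaneous rolling horizon control* (IRHC), which performs one gradient step for a one-step optimal control problem. They obtain a port-Hamiltonian closed loop when the normalized gradient step size $\eta$ is less than one, and they prove convergence of the positions under full actuation. In [1], the same authors compare IRHC with the *interconnection and damping assignment passivity-based control* (IDA-PBC) feedback that results from deleting a correction term. In their fully actuated and center of mass systems, this term modifies decay rates and frequencies, with no uniform advantage for either controller.

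In the present work, we ask a different question. *If only some particles are actuated, can the correction term stabilize formations that are out of reach without it, and how unstable may such a formation be?*

For $\eta\le1$, both controllers require the Hessian of the potential to be positive definite on the unactuated directions. This is the classical condition for potential shaping [4]. We show that it is no longer necessary for $\eta>1$, provided that there are at least two leaders. For bounded data and a small time step $h$, the instability that can be overcome is of order $\sqrt h$, and we determine the optimal constant (Theorems 3.7 and 4.1). The extremal potentials depend on $h$, but the effect also occurs for fixed potentials, including the Morse potential used in [1]. All results concern the linearization at the target, constant parameters and leaders with equal input gains.

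Other designs can circumvent the potential shaping condition by modifying the kinetic energy [5, 6]. Accordingly, "IDA-PBC controller" refers below only to the reference feedback of [1]. It is also known that a control weight allows one-step-ahead controllers to stabilize some plants with unstable zeros [7]. Our contribution is the sharp limit for IRHC.

The problem reduces to the stability of a block matrix
$$
G(A,C,\kappa)=\begin{pmatrix}A&-C^*\\ C&-\kappa I_m\end{pmatrix},\qquad A=A^*,\quad\kappa\ge0. \tag{1}
$$
Such matrices describe gradient descent–ascent, which can be stable even if $A$ has positive eigenvalues [8, 9]. Optimal spectral enclosures under gap conditions are given in [10, 11]. Without a gap, a standard Schur complement argument (cf. [12]) shows that stability implies $\lambda_{\max}(A)\le2\|C\|$. We replace the factor $2$ by the best constant $K_m$ for every $m$. To our knowledge, this inequality is new. For $m\ge3$, it contains the Haagerup–de la Harpe inequality [13] for nilpotent matrices of size $m+1$. The phase count in its proof is inspired by the description of numerical ranges of compressed shifts [14]. The effective dimension $2m+1$ and nilpotent extremizers also appear in the recent Kreiss bounds of [15], which concern transient growth.

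Section 2 introduces the model. Section 3 compares the controllers and derives the upper bound. Section 4 constructs formations that attain it and treats fixed potentials. The matrix inequality is proved in the Appendix.

## 2 System class and problem formulation

Let $E=(\mathbb R^d)^N$ carry the inner product $\langle v,w\rangle=\frac1N\sum_jv_j\cdot w_j$. Gradients, adjoints and norms refer to this product.

**Model 2.1 (Cucker–Smale model with leaders).** Let $\psi\colon\mathbb R_+\to(0,\infty)$ be continuous and let $\mathcal V\in C^2(\mathbb R^d;\mathbb R)$ be even. Set
$$
\mathbb V(x)=\frac1{2N^2}\sum_{i,j}\mathcal V(x_i-x_j),\qquad(\Psi(x)v)_i=\frac1N\sum_j\psi(|x_i-x_j|)(v_i-v_j).
$$
The particles $1,\dots,M$, where $1\le M<N$, are *leaders*, and the others are *followers*. Let $\Pi$ be the orthogonal projection onto the leader components. The dynamics are
$$
\dot x=v,\qquad\dot v=-\Psi(x)v-\nabla\mathbb V(x)+u,\qquad u\in\operatorname{ran}\Pi. \tag{2}
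$$

**Control task 2.2 (Local set-point stabilization).** A *target* is a configuration $x_{\rm des}$ with $\nabla\mathbb V(x_{\rm des})\in\operatorname{ran}\Pi$. Given a target, find a feedback for which $(x_{\rm des},0)$ is an equilibrium with exponentially stable linearization.

For a given target, write $H=\nabla^2\mathbb V(x_{\rm des})$ and $\Psi=\Psi(x_{\rm des})$. The space $E$ is the direct, non-orthogonal sum of
$$
E_f=\ker\Pi,\qquad E_r=\Big\{x\in\operatorname{ran}\Pi:\sum_ix_i=0\Big\},\qquad E_c=\{(y,\dots,y):y\in\mathbb R^d\}.
$$
Both $H$ and $\Psi$ vanish on $E_c$. Their compressions to $E_f$ are denoted by $H_f$ and $\Psi_f$. Since $\psi>0$, the operator $\Psi_f$ is positive definite. Let $P_r$ be the orthogonal projection onto $E_r$, and put
$$
m=\dim E_r=(M-1)d.
$$

**Definition 2.3.** The *growth rate* $a$ and the *coupling* $b$ of a target are
$$
a=\lambda_{\max}\big(-\Psi_f^{-1/2}H_f\Psi_f^{-1/2}\big),\qquad b=\big\|P_rH\Psi_f^{-1/2}\big\|.
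$$
The target is *$\Lambda$-bounded* if $\|H\|,\|\Psi\|,\|\Psi_f^{-1}\|\le\Lambda$.

Thus $a$ is the growth rate of $\Psi_f\dot\xi=-H_f\xi$, which describes the followers when the leaders are clamped and inertia is neglected. We have $a<0$ if and only if $H_f$ is positive definite.

## 3 IRHC beyond the port-Hamiltonian range

### 3.1 Description of the controllers

For a time step $h>0$, the semi-explicit Euler scheme for (2) is
$$
v^{l+1}=v^l-h\big(\Psi(x^l)v^l+\nabla\mathbb V(x^l)-u^l\big),\qquad x^{l+1}=x^l+hv^{l+1}.
$$
IRHC starts from the input $\nabla\mathbb V(x_{\rm des})$ and takes one gradient step of size $\rho>0$ for the cost $\frac h2(\|v^{l+1}\|^2+c\|x^{l+1}-x_{\rm des}\|^2)$, where $c>0$. We use the parameters
$$
\eta=\rho h^3(1+ch^2)\in(0,\infty),\qquad\nu=\frac{ch}{1+ch^2}\in(0,1/h),
$$
which can be prescribed independently. By [2, Corollary 4.6], the resulting feedback is
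$$
\begin{aligned}
u={}&\nabla\mathbb V(x_{\rm des})-\frac\eta h\,\Pi\big(v+\nu(x-x_{\rm des})\big)\\
&+c_2\,\Pi\big(\Psi(x)v+\nabla\mathbb V(x)-\nabla\mathbb V(x_{\rm des})\big)
\end{aligned}\tag{3}
$$
with $c_2=\eta$. As in [1], we call (3) the *IRHC controller* if $c_2=\eta$ and the *IDA-PBC controller* if $c_2=0$. Inserting (3) into (2) gives the *continuous-time closed loop*, and inserting it into the Euler scheme gives the *discrete-time closed loop*. Statements apply to both unless we specify otherwise.

The Hessian of the cost with respect to $u^l$ is $(\eta/\rho)I$. Hence $\eta=1$ yields the exact minimizer. For $1<\eta<2$, the step overshoots but does not increase the cost.

**Lemma 3.1.** *Let $T=I-c_2\Pi$. Put $\zeta=1$ in continuous time and $\zeta=1+hs$ in discrete time, and define*
$$
L(s)=s^2I+T(s\Psi+\zeta H)+\frac\eta h(s+\zeta\nu)\Pi. \tag{4}
$$
*The eigenvalues of the linearized closed loop are the numbers $s$ in continuous time and $1+hs$ in discrete time, where $s$ runs through the $2Nd$ zeros of $\det L$.*

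*Proof.* With $D=T\Psi+\frac\eta h\Pi$ and $F=TH+\frac{\eta\nu}h\Pi$, the system matrices are
$$
A_{\rm ct}=\begin{pmatrix}0&I\\-F&-D\end{pmatrix},\qquad A_{\rm dt}=I+h\begin{pmatrix}I&hI\\0&I\end{pmatrix}A_{\rm ct}.
$$
Up to constant factors, $\det(s-A_{\rm ct})$ and $\det(1+hs-A_{\rm dt})$ equal
$$
\det\begin{pmatrix}sI&-\zeta I\\F&s+D\end{pmatrix}=\det L(s)
$$
for the respective value of $\zeta$. ∎

**Definition 3.2.** We call the zeros of $\det L$ the *roots*. The decay rate and frequency of a root $s$ are $-\operatorname{Re}s$ and $|\operatorname{Im}s|$ in continuous time. In discrete time, they are $-\frac1h\ln|1+hs|$ and $\frac1h|\arg(1+hs)|$. The *spectral decay rate* $\alpha$ is the smallest decay rate of a root. The *dominant frequency* $\omega$ is the largest frequency among the roots attaining $\alpha$. The controller *stabilizes* the target if $\alpha>0$.

If $\alpha>0$, then the nonlinear closed loop is locally exponentially stable. For bounded $s$ and $h\to0$, the discrete-time rate and frequency of a root differ from their continuous-time expressions by $O(h|s|^2)$.

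### 3.2 Controller comparison and stability baseline

For the IRHC controller with $\eta>1$, define
$$
\gamma=1-1/\eta\in(0,1).
$$
Then $T^{-1}=I-\Pi/\gamma$, and
$$
Q(s):=T^{-1}L(s)=s^2I+s\Psi+\zeta H-\frac{hs^2+s+\zeta\nu}{\gamma h}\,\Pi \tag{5}
$$
is self-adjoint for real $s$. The next result holds for every $h>0$. Its first part is the classical obstruction.

**Proposition 3.3.**

(i) *If the IDA-PBC controller with any parameters, or the IRHC controller with $\eta\le1$, stabilizes a target, then $a<0$.*

(ii) *Suppose that the IRHC controller with $\eta>1$ stabilizes a target. Then, for all $s\ge0$, the matrix $Q(s)$ is invertible and has exactly $Md$ negative eigenvalues. Moreover, $H_f$ has at most $m$ nonpositive eigenvalues. In particular, $a<0$ if $M=1$.*

(iii) *In discrete time, the assumption of (ii) implies $\gamma\,(4-2h\|\Psi\|-h^2\|H\|)<2$.*

*Proof.* A stabilizing controller has no root in $[0,\infty)$.

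(i) If $c_2<1$, then $T^{-1}L(s)$ is self-adjoint for real $s$ and positive definite for large $s$. It is therefore positive definite at $s=0$, where its compression to $E_f$ is $H_f$. If $c_2=1$, then $L(s)$ is block triangular, and the same argument applies to its diagonal block $s^2+s\Psi_f+\zeta H_f$.

(ii) The inertia of $Q(s)$ is constant on $[0,\infty)$, and the leading coefficient $T^{-1}$ has $Md$ negative eigenvalues. Let $E_-\subseteq E_f$ be the nonpositive spectral subspace of $H_f$. Since $Q(0)\le H$ and $HE_c=0$, the form of $Q(0)$ is nonpositive on $E_-\oplus E_c$. As $Q(0)$ is invertible, this gives $\dim E_-+d\le Md$.

(iii) In discrete time, there is also no root in $(-\infty,-2/h]$. Therefore
$$
h^2Q(-2/h)=4I-2h\Psi-h^2H-\frac{2-h\nu}\gamma\Pi
$$
has a negative eigenvalue, which implies the claim. ∎

### 3.3 The reduced dynamics

From now on, let $M\ge2$ and consider the IRHC controller. For $\eta>1$, we introduce
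$$
A=-h^{-1/2}\Psi_f^{-1/2}H_f\Psi_f^{-1/2},\qquad C=\sqrt\gamma\,P_rH\Psi_f^{-1/2},\qquad\kappa=\nu/\sqrt h. \tag{6}
$$
Note that $\lambda_{\max}(A)=a/\sqrt h$ and $\|C\|=b\sqrt\gamma$. We will see that the roots of order $\sqrt h$ are governed by $G(A,C,\kappa)$. This matrix generates descent in $\xi$ and ascent in $y$ for the function $-\frac12\langle\xi,A\xi\rangle+\langle y,C\xi\rangle-\frac\kappa2\|y\|^2$. In other words, overshooting makes the leaders move against the force that the followers exert on them.

**Lemma 3.4.** *Consider a $\Lambda$-bounded target, $\eta>1$ and $h\le1$.*

(i) *There is an isomorphism $X\colon E_f\times E_r\times E_c\to E$ such that*
$$
h^{-1/2}X^*Q(\sqrt h\lambda)X=\begin{pmatrix}\lambda-A&C^*&0\\C&-\lambda-\zeta\kappa&0\\0&0&-\lambda-\zeta\kappa\end{pmatrix}+O(\sqrt h). \tag{7}
$$
*The implied constant depends only on $\Lambda$ and a bound for $|\lambda|$.*

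(ii) *If the target is stabilized and $h$ is small, then $a\le2b\sqrt{\gamma h}+O(h)$. The threshold for $h$ and the implied constant depend only on $\Lambda$.*

*Proof.* (i) For $w\in E_c$, we have $\Psi(w-\Pi w)=-\Psi\Pi w$. Hence the form of $\Psi$ takes the same value at $w-\Pi w\in E_f$ and at $\Pi w$. This yields $(N-M)/\Lambda\le\Lambda M$, so $N/M\le1+\Lambda^2$. Define
$$
X(\xi,y,w)=\Psi_f^{-1/2}\xi+\sqrt{\gamma h}\,\big(y+\sqrt{N/M}\,w\big).
$$
Then $X=O(1)$, and
$$
X^*\Pi X=\gamma h\operatorname{diag}(0,I,I),\qquad X^*\Psi X=\operatorname{diag}(I,0,0)+O(\sqrt h),
$$
$$
h^{-1/2}X^*HX=\begin{pmatrix}-A&C^*&0\\C&O(\sqrt h)&0\\0&0&0\end{pmatrix}.
$$
We insert these identities into (5). Since $\zeta-1=O(h^{3/2})$ and $A=O(h^{-1/2})$, we obtain (7).

(ii) We have $\|C\|\le\Lambda^{3/2}$. Let $\delta=O(\sqrt h)$ be a positive bound for the remainder in (7) on $|\lambda|\le\Lambda^{3/2}+1$. Take $h$ so small that $2\delta\le1$, and put $\lambda=\|C\|+2\delta$. Suppose that $A$ has an eigenvector $\xi$ with eigenvalue at least $2\lambda$. On $\operatorname{span}\{\xi\}\times E_r\times E_c$, the form (7) is then at most $-\lambda+\|C\|+\delta<0$ on unit vectors. This subspace has dimension $Md+1$, contradicting Proposition 3.3(ii). Hence $\lambda_{\max}(A)<2\|C\|+4\delta$. ∎

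**Lemma 3.5.** *Fix $N,M,d$ and $\Lambda$. Consider a sequence of systems with $\Lambda$-bounded targets, $\eta>1$ and $h\to0$. Suppose that, in suitable orthonormal bases, $A=A'\oplus A''$ and $C=(C',C'')$, where $A'$ has fixed size $k\ge1$ and*
$$
A'\to A_0,\qquad C'\to C_0,\qquad\lambda_{\max}(A'')\to-\infty,\qquad\kappa\to\kappa_0\in[0,\infty].
$$
*The block $A''$ may be absent. Define*
$$
\chi(\lambda)=\begin{cases}(\lambda+\kappa_0)^d\det\big(\lambda-G(A_0,C_0,\kappa_0)\big),&\kappa_0<\infty,\\ \det(\lambda-A_0),&\kappa_0=\infty.\end{cases}
$$

(i) *There are $\deg\chi$ roots $s$ for which $s/\sqrt h$ converges to the zeros of $\chi$, counted with multiplicity.*

(ii) *Suppose in addition that $\kappa_0<\infty$ and that $\eta$ is fixed, with $\eta<2$ in discrete time. Let $(H,\Psi)\to(H_0,\Psi_0)$, where $H_{0,f}$ is positive semidefinite with a $k$-dimensional kernel. If the largest real part of a zero of $\chi$ is $-\alpha_0<0$, then $\alpha/\sqrt h\to\alpha_0$. For small $h$, only roots from (i) attain $\alpha$.*

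*Proof.* (i) In (7), multiply the rows belonging to $A''$ by $(-A'')^{-1}$. Multiply the last two block rows by $-1$ if $\kappa_0<\infty$, and by $-1/\kappa$ otherwise. All entries are then locally bounded in $\lambda$. The rows multiplied by $(-A'')^{-1}$ or $-1/\kappa$ converge to rows of the identity. Thus the determinant converges to $\chi$ locally uniformly, and Hurwitz's theorem applies.

(ii) Part (i) accounts for $k+Md$ roots. We locate the others.

After multiplying the leader rows of (4) by $h/\eta$, its determinant converges locally uniformly to
$$
s^{Md}\det(s^2+s\Psi_{0,f}+H_{0,f}).
$$
The second factor vanishes to order exactly $k$ at zero. To see this, divide the rows belonging to $\ker H_{0,f}$ by $s$. At $s=0$, this leaves a block triangular matrix with positive definite diagonal blocks. Each of the other $2(N-M)d-k$ zeros solves an equation $s^2+ps+q=0$ with $p>0$ and $q\ge0$, so it has negative real part. These zeros are limits of roots.

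Finally, $h^2L(\sigma/h)\to\sigma^2I+\eta\sigma\Pi$ locally uniformly in $\sigma$. Hence $Md$ roots satisfy $hs\to-\eta$. In discrete time, they satisfy $|1+hs|\to\eta-1<1$.

We have now found all $2Nd$ roots. The decay rates in the last two groups are bounded below by a positive constant, which proves the claim. ∎

### 3.4 The square-root law

With $y_*=(6+\sqrt{21})/5$, define
$$
K_1=\frac2{\sqrt3},\qquad K_2=\sqrt{y_*}\,(y_*-1)(3-y_*),\qquad K_m=2\cos\frac\pi{m+2}\quad(m\ge3).
$$
The values $K_1\approx1.155$ and $K_2\approx1.435$ exceed the values $1$ and $\sqrt2$ that the cosine formula would give.

**Theorem 3.6 (Matrix inequality).** *Let $k,m\ge1$, let $A\in\mathbb C^{k\times k}$ be Hermitian, and let $C\in\mathbb C^{m\times k}$ and $\kappa\ge0$.*

(i) *If no eigenvalue of $G(A,C,\kappa)$ has positive real part, then $\lambda_{\max}(A)\le K_m\|C\|$.*

(ii) *For $k=m+1$ and $C=(I_m,0)$, there are a real symmetric $A_*$ and $\kappa_*\ge0$ such that $G(A_*,C,\kappa_*)$ is nilpotent and $\lambda_{\max}(A_*)=K_m$.*

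We postpone the proof to the Appendix and turn to the main result.

**Theorem 3.7 (Square-root law).** *Fix $N>M\ge2$, $d\ge1$ and $\Lambda,\varepsilon>0$. There is $h_0>0$ with the following property. If $h\le h_0$ and the IRHC controller, with any $\rho,c>0$, stabilizes a $\Lambda$-bounded target with $a\ge0$, then $\eta>1$ and*
$$
a+\alpha\le\Big(K_m\,b\,\sqrt{1-1/\eta}+\varepsilon\Big)\sqrt h. \tag{8}
$$
*Moreover,*
$$
a+\alpha\le\begin{cases}(K_mb+\varepsilon)\sqrt h&\text{in continuous time},\\ (K_mb+\varepsilon)\sqrt{h/2}&\text{in discrete time}.\end{cases} \tag{9}
$$

*Proof.* Proposition 3.3(i) gives $\eta>1$. Suppose that (8) fails along a sequence with $h\to0$. By Lemma 3.4(ii), the numbers $\lambda_{\max}(A)=a/\sqrt h\ge0$ are bounded. We diagonalize $A$ and pass to a subsequence along which each eigenvalue of $A$ converges in $[-\infty,\infty)$, the matrix $C$ converges, and
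$$
\kappa\to\kappa_0\in[0,\infty],\qquad\alpha/\sqrt h\to\alpha_0\in[0,\infty].
$$
We are in the setting of Lemma 3.5. With $a_0=\lambda_{\max}(A_0)=\lim a/\sqrt h$, the failure of (8) implies
$$
a_0+\alpha_0\ge K_m\|C_0\|+\varepsilon. \tag{10}
$$
By Lemma 3.5(i), every zero of $\chi$ has real part at most $-\alpha_0$. In particular, $\alpha_0$ is finite.

If $\kappa_0=\infty$, then $a_0$ is a zero of $\chi$. Thus $a_0+\alpha_0\le0$, contradicting (10). If $\kappa_0<\infty$, then the factor $(\lambda+\kappa_0)^d$ gives $\kappa_0\ge\alpha_0$. Theorem 3.6(i) therefore applies to
$$
G(A_0,C_0,\kappa_0)+\alpha_0I=G(A_0+\alpha_0I,\,C_0,\,\kappa_0-\alpha_0).
$$
It yields $a_0+\alpha_0\le K_m\|C_0\|$, which again contradicts (10).

This proves (8). In continuous time, (9) follows from $\gamma<1$. In discrete time, Proposition 3.3(iii) gives $\gamma\le\frac12+O(h)$. Since $b\le\Lambda^{3/2}$, it suffices to apply (8) with $\varepsilon/2$ and to decrease $h_0$. ∎

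The threshold $h_0$ may depend on $N$, whereas $K_m$ does not.

## 4 Unstable formations that IRHC stabilizes

### 4.1 Optimality of the constants

The bound (8) is attained asymptotically, however it is divided between growth rate and decay rate.

**Theorem 4.1.** *Let $M\ge2$, $N\ge2M$ and $d\ge1$. Fix $\psi$ as in Model 2.1 and a configuration $x_{\rm des}$ whose differences $z_{ij}=x_{{\rm des},i}-x_{{\rm des},j}$ are distinct for all ordered pairs $i\ne j$. Fix $\theta\in(0,K_m]$ and $\eta>1$, with $\eta<2$ in discrete time.*

*Then, for all small $h$, there are a smooth even potential $\mathcal V_h$ and a weight $c>0$ such that $x_{\rm des}$ is a $\Lambda$-bounded target, with $\Lambda$ independent of $h$, and*
$$
b=1,\qquad a=(K_m-\theta)\sqrt{\gamma h},\qquad\alpha=(\theta+o(1))\sqrt{\gamma h}.
$$
*Consequently, $K_m$ cannot be decreased in (8) or in either line of (9).*

*Proof.* Hessians of pair potentials consist of symmetric $d\times d$ blocks. We first bring the matrix $A_*$ from Theorem 3.6(ii) into this form.

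Orthogonal changes of the first $m$ coordinates preserve $C^*C=I_m\oplus0$. By the Schur complement formula (12) in the Appendix, they preserve nilpotency of $G$. We use such a change to diagonalize the leading $m\times m$ block of $A_*$. We then split the first $m$ coordinates into $M-1$ groups of size $d$, and rotate each group so that its part of the last column of $A_*$ is a multiple of the first unit vector.

Since $N\ge2M$, we may identify $\mathbb R^{m+1}$ with the first $m+1$ coordinates of $E_f$. We extend $A_*$ by $-I$ on the remaining coordinates. Every $d\times d$ block of the extended matrix is symmetric.

Let $C_*\colon E_f\to E$ map the components of the first $M-1$ followers isometrically onto $E_r$ and vanish on the other followers. Using an orthonormal basis of the zero-sum vectors in $\mathbb R^M$, we choose all its blocks to be multiples of $I_d$. Regarding $C_*$ as a map into $E_r$, the spectrum of $G(A_*,C_*,\kappa_*)$ contains $0$ and is contained in $\{0,-1\}$.

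Define $Y\colon E\to E_f$ by $(Yx)_i=x_i-\frac1M\sum_{j\le M}x_j$ for $i>M$. This map is the identity on $E_f$ and vanishes on $E_r$ and $E_c$. Put $Z=\Psi_f^{1/2}Y$ and
$$
H=-\sqrt{\gamma h}\,Z^*(A_*-\theta I)Z+C_*Z+Z^*C_*^*.
$$
Then $H$ is self-adjoint and vanishes on $E_c$. Its blocks $H_{ij}$ are symmetric, because the blocks of $Z$ and $C_*$ are multiples of $I_d$. In particular, $H_{ij}=H_{ji}$. As the points $z_{ij}$ are distinct, there is a smooth, even, compactly supported function with
$$
\mathcal V_h(z)=-\frac N2(z-z_{ij})\cdot H_{ij}(z-z_{ij})\quad\text{near each }z_{ij}.
$$
For this potential, $\nabla\mathbb V(x_{\rm des})=0$ and $\nabla^2\mathbb V(x_{\rm des})=H$. Indeed, the off-diagonal blocks agree, and both operators vanish on $E_c$.

Choose $c$ such that $\nu=(\kappa_*+\theta)\sqrt{\gamma h}$. The quantities (6) become
$$
A=\sqrt\gamma\,(A_*-\theta I),\qquad C=\sqrt\gamma\,C_*,\qquad\kappa=\sqrt\gamma\,(\kappa_*+\theta).
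$$
This gives the stated values of $a$ and $b$. Lemma 3.5(ii) applies with $H_{0,f}=0$, $k=\dim E_f$ and $\alpha_0=\theta\sqrt\gamma$, and gives the formula for $\alpha$. Optimality in (9) follows by taking $\eta$ large in continuous time and close to $2$ in discrete time. ∎

The count in Proposition 3.3(ii) is also sharp for $N\ge2M$. In the construction above, replace $A_*-\theta I$ by $\frac12I_m\oplus(-I)$ and $\kappa_*+\theta$ by $1$. Since both zeros of $(\lambda-\frac12)(\lambda+1)+1$ have negative real part, we obtain, for small $h$, stabilized targets for which $H_f$ has exactly $m$ negative eigenvalues.

### 4.2 Rates and frequencies for a fixed potential

The potentials in Theorem 4.1 make several follower modes critical at once, and they need not be radial if $d\ge2$. For a fixed potential with one critical mode, the sharp constant is $1$ and the optimal tuning is explicit.

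**Proposition 4.2.** *Fix $\psi$ and $\mathcal V$. Let $x_*$ be a target at which $H_f$ is positive semidefinite with kernel spanned by $\xi_0$, where $\langle\xi_0,\Psi\xi_0\rangle=1$. Put $b_0=\|H\xi_0\|$. Consider targets with $a\ge0$ that converge to $x_*$ as $h\to0$.*

(i) *If IRHC stabilizes these targets, with parameters that may depend on $h$, then $a+\alpha\le(b_0\sqrt\gamma+o(1))\sqrt h$.*

(ii) *Fix $\eta>1$, with $\eta<2$ in discrete time, and suppose that $a/\sqrt h\to a_0<b_0\sqrt\gamma$. Let $\nu=\kappa_0\sqrt h$, where $a_0<\kappa_0\le2b_0\sqrt\gamma-a_0$. Then IRHC stabilizes the targets for small $h$, and*
$$
\frac\alpha{\sqrt h}\to\frac{\kappa_0-a_0}2,\qquad\frac\omega{\sqrt h}\to\sqrt{\gamma b_0^2-\frac{(\kappa_0+a_0)^2}4}.
$$
*The choice $\kappa_0=2b_0\sqrt\gamma-a_0$ attains the bound in (i).*

*Proof.* Up to sign, the normalized top eigenvector of $A$ converges to $\Psi_f^{1/2}\xi_0$, and all other eigenvalues tend to $-\infty$. The vector $H\xi_0$ is orthogonal to $E_f$ and $E_c$, so it lies in $E_r$. Along subsequences on which $a/\sqrt h$, $\kappa$ and $\gamma$ converge, Lemma 3.5 thus applies with $k=1$. Denoting the limit of $\gamma$ again by $\gamma$, we obtain for $\kappa_0<\infty$
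$$
\chi(\lambda)=(\lambda+\kappa_0)^{Md-1}\big((\lambda-a_0)(\lambda+\kappa_0)+\gamma b_0^2\big). \tag{11}
$$
Under the assumptions of (ii), both zeros of the quadratic factor have real part $(a_0-\kappa_0)/2\in(-\kappa_0,0)$. Hence Lemma 3.5(ii) proves (ii).

For (i), we pass to subsequences as in the proof of Theorem 3.7. If $\kappa_0=\infty$, then $a_0+\alpha_0\le0$ as before. Otherwise, put $p=a_0+\alpha_0\ge0$ and $q=\kappa_0-\alpha_0$. By (11), the polynomial $(\lambda-p)(\lambda+q)+\gamma b_0^2$ has no zero with positive real part. Its coefficients are therefore nonnegative, which gives $p^2\le pq\le\gamma b_0^2$. ∎

**Example 4.3 (Morse potential).** Take $\psi=1$ and $\mathcal V(r)=e^{-2r^2}-\frac32e^{-r^2}$, as in the experiments of [1]. Let $d=1$, $N=3$ and $M=2$. We have
$$
\mathcal V'(r)=re^{-r^2}(3-4e^{-r^2}),\qquad\mathcal V''(r)=e^{-r^2}\big(3-6r^2+(16r^2-4)e^{-r^2}\big).
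$$
Put $d_0=\sqrt{\ln(4/3)}<0.54$. On $(0,d_0)$, we have $0<-\mathcal V'<0.4$. This follows from $-\mathcal V'(r)<r$ for $r\le0.4$ and from $4e^{-r^2}-3<0.41$ for $r\ge0.4$. On $[\frac32,\infty)$, we have $\mathcal V''<0$, because $16r^2e^{-r^2}\le16/e<6r^2-3$. There, $\mathcal V'$ decreases from $\mathcal V'(\frac32)>0.4$ to zero.

Each $r\in(0,d_0)$ therefore determines a unique $R(r)>\frac32$ with $\mathcal V'(r)+\mathcal V'(R(r))=0$. The configurations $(r,R(r),0)$ form a continuous curve of targets with
$$
3H_f=\mathcal V''(r)+\mathcal V''(R(r)).
$$
At both ends of the interval, $R(r)\to\infty$. Thus $3H_f$ tends to $\mathcal V''(0)=-1$ at the left end and to $\mathcal V''(d_0)=\frac92d_0^2>0$ at the right end. Let $r_*$ be the first zero of $H_f$. At this point $b_0>0$, since $\mathcal V''(R(r_*))\ne0$.

For $r<r_*$, we have $a>0$, so the IDA-PBC controller and the exact one-step minimizer fail for all parameters. By Proposition 4.2, IRHC with any fixed $\eta\in(1,2)$ and small $h$ stabilizes such targets near $r_*$, up to $a=(b_0\sqrt{1-1/\eta}+o(1))\sqrt h$.

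## 5 Conclusion

With at least two leaders, the correction term allows IRHC to stabilize formations whose followers are unstable when the leaders are clamped. This requires an overshooting gradient step, so the inexact controller succeeds where exact one-step optimization fails. At most $(M-1)d$ unstable directions can be held. For bounded data and small time steps, the sum of growth rate and decay rate obeys the sharp bound (8). In discrete time, stability restricts the step size to $\eta\le2+O(h)$, which lowers the optimal constant by the factor $\sqrt2$. We have not estimated regions of attraction or treated leaders with unequal input gains.

## Appendix A Proof of Theorem 3.6

Write $G=G(A,C,\kappa)$ and $W=C^*C$. For $\lambda\ne-\kappa$, the Schur complement formula gives
$$
\det(\lambda-G)=(\lambda+\kappa)^m\det S(\lambda),\qquad S(\lambda)=\lambda-A+\frac W{\lambda+\kappa}. \tag{12}
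$$
For part (i), we replace $G$ by $(G-\varepsilon I)/r$, where $\varepsilon>0$ and $r>\|C\|$ are arbitrary. We may thus assume that $\|C\|<1$, that $\kappa>0$, and that $G$ is Hurwitz, meaning that all eigenvalues have negative real part. We must show that $\ell:=\lambda_{\max}(A)\le K_m$, and may assume $\ell>1$. Let $\xi$ be a corresponding unit eigenvector.

The Hermitian matrix $S(\lambda)$ is invertible for $\lambda\ge0$ and positive definite for large $\lambda$. Hence
$$
S(\lambda)>0\quad\text{for all }\lambda\ge0. \tag{13}
$$

*Step 1: Reduction to $k\le m+1$.* The matrix $G$ is self-adjoint for the indefinite form $[\cdot,\cdot]$ defined by $\operatorname{diag}(I_k,-I_m)$. In particular, its characteristic polynomial is real. We use Pontryagin's invariant subspace theorem in finite dimensions (see [16]): a matrix that is self-adjoint for a nondegenerate Hermitian form with $m$ negative squares has an $m$-dimensional invariant subspace on which the form is nonpositive.

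Let $\mathcal N$ be such a subspace for $G$. Let $\mathcal D\subseteq\mathbb C^k$ be spanned by $\xi$ and the first components of the vectors in $\mathcal N$. Then $\dim\mathcal D\le m+1$. The orthogonal compression $G'$ of $G$ to $\mathcal D\oplus\mathbb C^m$ is again of the form (1), with the same $\ell$ and $\kappa$ and with coupling of norm less than one. It agrees with $G$ on $\mathcal N$.

We claim that $G'$ is Hurwitz. Property (13) passes to compressions, so $G'$ has no eigenvalue in $[0,\infty)$. Suppose that $G'z=\lambda z$ with $z\neq0$, $\lambda\notin\mathbb R$ and $\operatorname{Re}\lambda\ge0$. Self-adjointness gives $[z,z]=0$ and $[z,(G'-\bar\lambda)n]=0$ for all $n\in\mathcal N$. Since $G$ is Hurwitz, $(G'-\bar\lambda)\mathcal N=\mathcal N$. The form is therefore nonpositive on $\mathcal N+\mathbb Cz$. Such a subspace has dimension at most $m$, so $z\in\mathcal N$. But then $\lambda$ is an eigenvalue of $G$, a contradiction.

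We replace $G$ by $G'$ and assume $k\le m+1$ from now on.

*Step 2: A phase inequality.* Testing (13) with $\xi$ at $\lambda=0$ gives $\kappa<1/\ell<1$. Testing it at $\lambda=1-\kappa$ gives $\ell+\kappa<2$. Thus
$$
\ell+\kappa=2\cos\varphi\quad\text{for some }\varphi\in(0,\pi/2),
$$
and $\kappa<\cos\varphi$ because $\kappa<\ell$.

For $0<t\le\varphi$, the point $z(t)=e^{it}-\kappa$ lies in the open first quadrant. We have $S(z(t))=S_1+iS_2$ with the Hermitian matrices
$$
S_1=(I+W)\cos t-\kappa-A,\qquad S_2=(I-W)\sin t>0.
$$
Let $\tau_1(t),\dots,\tau_k(t)$ be the eigenvalues of $S_2^{-1/2}S_1S_2^{-1/2}$, and define
$$
\Theta(t)=\sum_{j=1}^k\operatorname{arccot}\tau_j(t),\qquad\operatorname{arccot}\colon\mathbb R\to(0,\pi).
$$
Since $\det S(z(t))=\det S_2\prod_j(\tau_j+i)$, the function $\Theta$ is a continuous argument of this determinant. As $t\to0$, we have $S_1\to S(1-\kappa)>0$ and $S_2\to0$, so $\Theta(t)\to0$.

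Let $\lambda_1,\dots,\lambda_{k+m}$ be the eigenvalues of $G$. All numbers $z(t)-\lambda_j$ lie in the right half-plane. With principal arguments, (12) yields
$$
\Theta(t)=\sum_{j=1}^{k+m}\arg(z(t)-\lambda_j)-mt. \tag{14}
$$
Indeed, both sides are continuous arguments of the same function. Both tend to zero as $t\to0$, because nonreal eigenvalues occur in conjugate pairs.

Put $z=z(\varphi)$ and $\beta=\arg z\in(0,\pi/2)$. At $t=\varphi$, a real eigenvalue contributes at most $\beta$ to the sum in (14). A pair $-p\pm iq$ with $p>0$ contributes
$$
\arg\big((z+p)^2+q^2\big)\le2\arg(z+p)\le2\beta.
$$
Therefore $\Theta(\varphi)\le(2m+1)\beta-m\varphi$.

On the other hand, with $w=\|C\xi\|^2<1$, we have at $t=\varphi$
$$
\frac{\langle\xi,S_1\xi\rangle}{\langle\xi,S_2\xi\rangle}=\frac{(1+w)\cos\varphi-2\cos\varphi}{(1-w)\sin\varphi}=-\cot\varphi.
$$
Hence $\tau_j(\varphi)\le-\cot\varphi$ for some $j$, and so $\Theta(\varphi)\ge\pi-\varphi$. Combining both estimates gives
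$$
\beta\ge\beta_m(\varphi):=\frac{\pi+(m-1)\varphi}{2m+1}.
$$
Since $\cos\varphi-\kappa=\sin\varphi\cot\beta$, it follows that
$$
\ell=\cos\varphi+\sin\varphi\cot\beta\le f_m(\varphi):=\cos\varphi+\sin\varphi\cot\beta_m(\varphi).
$$
Let $\varphi_m=\pi/(m+2)$, which is the fixed point of $\beta_m$. If $\varphi\ge\varphi_m$, then $\ell\le2\cos\varphi_m=f_m(\varphi_m)$. In all cases, $\ell\le\max_{[0,\varphi_m]}f_m$.

*Step 3: The maximum equals $K_m$.* For $m=1$, we have $f_1(\varphi)=\cos\varphi+\sin\varphi/\sqrt3$. Its maximum $2/\sqrt3$ is attained at $\varphi=\pi/6$.

For $m=2$, write $\beta=\beta_2(\varphi)\in[\pi/5,\pi/4]$ and $y=4\cos^2\beta\in[2,(3+\sqrt5)/2]$. Since $\varphi=5\beta-\pi$,
$$
f_2=-\frac{\sin6\beta}{\sin\beta}=\sqrt y\,(y-1)(3-y).
$$
The derivative with respect to $y$ has the sign of $-5y^2+12y-3$, so the maximum is attained at $y_*$.

For $m\ge3$, we use $\varphi\le\beta_m(\varphi)\le\varphi_m$ on $[0,\varphi_m]$ to obtain
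$$
f_m'\sin\beta_m=\cos(\varphi+\beta_m)-\frac{m-1}{2m+1}\,\frac{\sin\varphi}{\sin\beta_m}\ge\cos\frac{2\pi}{m+2}-\frac{m-1}{2m+1}.
$$
The right-hand side is positive. For $m=3$, this is the inequality $(\sqrt5-1)/4>2/7$. For $m\ge4$, the cosine is at least $1/2$. Hence the maximum is $f_m(\varphi_m)=2\cos\varphi_m$, which completes the proof of (i).

*Step 4: The extremal matrix.* We use the substitution $x=\mu+1/\mu$ and a classical interlacing argument. Let $\varphi_*\in(0,\varphi_m]$ maximize $f_m$, and put
$$
\beta_*=\beta_m(\varphi_*),\qquad\kappa_*=\cos\varphi_*-\sin\varphi_*\cot\beta_*.
$$
Since $\varphi_*\le\beta_*\le\pi/3$, we have $\kappa_*\in[0,1)$ and $\arg(e^{i\varphi_*}-\kappa_*)=\beta_*$. Let $g(\mu)=\mu^{-m}(\mu-\kappa_*)^{2m+1}$. The formulas
$$
p(x)=\frac{\mu g(\mu)-\mu^{-1}g(1/\mu)}{\mu-1/\mu},\qquad q(x)=\frac{g(\mu)-g(1/\mu)}{\mu-1/\mu}
$$
define real monic polynomials of degrees $m+1$ and $m$, and
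$$
g(\mu)=p(x)-q(x)/\mu. \tag{15}
$$
For $t\in[0,\pi]$, a continuous argument of $e^{it}g(e^{it})$ is
$$
\Phi(t)=(2m+1)\arg(e^{it}-\kappa_*)-(m-1)t.
$$
The derivative of $\arg(e^{it}-\kappa_*)$ is $\operatorname{Re}\frac1{1-\kappa_*e^{-it}}>\frac12$. Therefore $\Phi$ increases strictly from $0$ to $(m+2)\pi$. Define $t_j$ by $\Phi(t_j)=j\pi$ for $j=1,\dots,m+1$. Then $t_1=\varphi_*$, and the decreasing numbers $x_j=2\cos t_j$ are the zeros of $p$.

The value $q(x_j)$ has the sign of $\sin(j\pi-t_j)$, which is $(-1)^{j+1}$. This is also the sign of $p'(x_j)$. All residues of $q/p$ are thus positive, and they sum to one because both polynomials are monic. Hence
$$
\frac{q(x)}{p(x)}=\sum_{j=1}^{m+1}\frac{u_j^2}{x-x_j}
$$
for a unit vector $u\in\mathbb R^{m+1}$.

Set $A_*=\operatorname{diag}(x_j)-\kappa_*I$, and choose $C\in\mathbb R^{m\times(m+1)}$ with $C^*C=I-uu^*$. For $\mu=\lambda+\kappa_*$, we find
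$$
S(\lambda)=xI-\operatorname{diag}(x_j)-uu^*/\mu.
$$
The rank-one determinant formula and (15) give $\det S(\lambda)=g(\mu)$. By (12), $\det(\lambda-G)=\lambda^{2m+1}$, so $G$ is nilpotent. Moreover,
$$
\lambda_{\max}(A_*)=2\cos\varphi_*-\kappa_*=f_m(\varphi_*)=K_m.
$$
The rows of $C$ are orthonormal, so an orthogonal change of coordinates in $\mathbb R^{m+1}$ brings $C$ into the form $(I_m,0)$. This proves (ii). ∎

## References

[1] D. J. Happ, B. Jacob and C. Totzeck. Instantaneous control for stabilization of interacting particle systems: convergence rates and dominant frequencies. arXiv:2611.09838, 2026.

[2] D. J. Happ, B. Jacob and C. Totzeck. Feedback approaches for set-point stabilization of interacting particle systems. arXiv:2608.17222, 2026.

[3] F. Cucker and S. Smale. Emergent behavior in flocks. *IEEE Trans. Automat. Control* 52, 2007.

[4] A. J. van der Schaft. Stabilization of Hamiltonian systems. *Nonlinear Anal.* 10, 1986.

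[5] A. M. Bloch, N. E. Leonard and J. E. Marsden. Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem. *IEEE Trans. Automat. Control* 45, 2000.

[6] R. Ortega, M. W. Spong, F. Gómez-Estern and G. Blankenstein. Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment. *IEEE Trans. Automat. Control* 47, 2002.

[7] G. C. Goodwin and K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[8] C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? arXiv:1902.00618, 2019.

[9] T. Fiez and L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

[10] S. Albeverio, A. K. Motovilov and A. A. Shkalikov. Bounds on variation of spectral subspaces under J-self-adjoint perturbations. arXiv:0808.2783, 2008.

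[11] S. Albeverio, A. K. Motovilov and C. Tretter. Bounds on the spectrum and reducing subspaces of a J-self-adjoint operator. arXiv:0909.1211, 2009.

[12] C. Tretter. *Spectral Theory of Block Operator Matrices and Applications*. Imperial College Press, 2008.

[13] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.* 115, 1992.

[14] H.-L. Gau and P. Y. Wu. Numerical range of $S(\phi)$. *Linear Multilinear Algebra* 45, 1998.

[15] T. Nguyen-Cung and B. T. Nguyen. Inertia-sensitive Kreiss bounds for J-selfadjoint matrices. arXiv:2608.29823, 2026.

[16] I. Gohberg, P. Lancaster and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.
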